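# Sequence-Independent Lifting for Arbitrary Minimal Covers and Exactly When It Induces Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence-independent lifting strengthens a cover inequality by reading all missing coefficients off one superadditive function. Prasad, Vitercik, Balcan, and Sandholm gave sufficient conditions, on a restricted class of covers, for their piecewise-constant (PC) lifting to define a facet. We give conditions that are necessary and sufficient and that apply to every lifting of every minimal cover. If the coefficients have common denominator $q$, the conditions can be tested in time polynomial in $q$ and the input size. In particular, PC lifting yields a fractional facet exactly when an explicit graph is connected and not bipartite. We also determine all superadditive functions of the form studied by Gu, Nemhauser, and Savelsbergh (GNS). This leads to *staircase lifting*, which extends PC lifting and its facets to covers where the PC function is not superadditive. Finally, we characterize the facets given by GNS lifting, show that recognizing them is NP-complete, and prove the conjecture of Prasad et al. that finding a cover meeting their conditions is NP-hard.

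## 1 Introduction

Lifting turns an inequality on a few variables of an integer program into a stronger inequality on all of them. We consider it for the *knapsack polytope* $\operatorname{conv}(P)$, where

$$P=\Big\{x\in\{0,1\}^n:\sum_{j=1}^n a_jx_j\le b\Big\}$$

and the data are integers with $0<a_j\le b$. For a vector $v$ and an index set $Q$, write $v(Q)=\sum_{j\in Q}v_j$. A set $C$ is a *minimal cover* if it is inclusion-minimal subject to $a(C)>b$. Let $N=\{1,\dots,n\}\setminus C$. A *lifting* of $C$ is an inequality

$$\sum_{j\in C}x_j+\sum_{j\in N}\alpha_jx_j\le |C|-1,\qquad \alpha\ge 0,\tag{1}$$

that is valid for $P$. The strongest liftings are those that define facets. Facets with integer coefficients are well understood, but the fast, sequence-independent lifting methods often produce fractional coefficients. We contribute (i) an exact facet criterion for all liftings, with explicit forms for the sequence-independent ones; (ii) an exact superadditivity criterion, and new lifting functions derived from it; and (iii) hardness results that mark the limits of efficient facet tests.

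### 1.1 Preliminaries on lifting functions

Number the items so that $C=\{1,\dots,t\}$ and $a_1\ge\dots\ge a_t$. Note that $t\ge2$. Put $\mu_h=a_1+\dots+a_{\min\{h,t\}}$ for every $h\ge0$, and $\lambda=\mu_t-b$. Minimality gives $0<\lambda\le a_t$. The sequence $\mu$ is concave:

$$\mu_i+\mu_j\ge\mu_k+\mu_l\qquad\text{whenever } i+j=k+l \text{ and } k\le i,j\le l.\tag{2}$$

We use the abbreviations

$$u=\mu_1-\lambda\ge0,\qquad M_h=\mu_{h+1}-\mu_1,\qquad L_h=\mu_{h+1}-\lambda=M_h+u\le b .$$

The *lifting function* $f$ is defined on $[0,b]$: the value $f(z)$ is $t-1$ minus the largest number of cover items that fit in capacity $b-z$. As shown by Balas [1], $f(z)=\min\{h\ge0:z\le L_h\}$. By the definition of $f$, inequality (1) is valid if and only if $\alpha(Q)\le f(a(Q))$ for all $Q\subseteq N$ with $a(Q)\le b$.

**Superadditive lifting.** A function $g$ on $[0,b]$ is *superadditive* if $g(z_1)+g(z_2)\le g(z_1+z_2)$ whenever $z_1+z_2\le b$. If also $0\le g\le f$, then $\alpha_j=g(a_j)$ gives a lifting [12], which is called *sequence independent*.

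For $h\ge1$ let $S_h=(L_{h-1},M_h]$. This interval may be empty, and its length $\rho_h=\max\{0,M_h-L_{h-1}\}$ is nonincreasing in $h$. For $w:[0,\rho_1)\to[0,1]$, Gu et al. [6] consider

$$g_w(z)=\begin{cases}h-w(M_h-z)&\text{if } z\in S_h,\\ f(z)&\text{if } z \text{ lies in no } S_h.\end{cases}$$

*GNS lifting* uses $w(x)=x/\rho_1$, for which $g_w$ is always superadditive [6]. *PC lifting* uses $w=1/2$, for which $g_w$ is superadditive when $u\ge\rho_1$ [11].

If $\rho_1=0$ then $g_w=f$, so we assume $\rho_1>0$ whenever $g_w$ appears. Then $M_1=a_2=u+\rho_1$. Put $\sigma=\rho_1-\rho_2\ge0$. For $i,j\ge1$,

$$M_i+M_j\ \ge\ M_{i+j-1}+a_2\ \ge\ M_{i+j}+\sigma .\tag{3}$$

The first inequality is a case of (2). The second holds because $M_{i+j}-M_{i+j-1}\le M_2-M_1\le\rho_2+u=a_2-\sigma$.

For $j\in N$ we write $h_j=f(a_j)$, and $d_j=M_{h_j}-a_j$ if $a_j\in S_{h_j}$. Given a lifting, $J=\{j\in N:\alpha_j\notin\mathbb Z\}$ is its set of *fractional items*.

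### 1.2 Our contributions

Our starting point is the main theorem of Prasad et al. [11, Theorem 2.8]. In our notation, it says that PC lifting defines a facet if all of the following hold.

- **(P1)** $u\ge\rho_1>0$.
- **(P2)** At least three items of $N$ have weight in $S_1$.
- **(P3)** Every $j\in N$ with $a_j\in S_h$ satisfies $a_j\le M_h-\rho_1/2$.
- **(P4)** Every other $j\in N$ satisfies $a_j\ge\mu_{h_j}$.

In Section 2 we determine exactly which functions $g_w$ are superadditive. In Section 2.1 we prove our main result, Theorem 2.4, which gives the dimension of the face defined by any lifting of any minimal cover. It assumes none of (P1)–(P4). It shows that *when the coefficients are multiples of $1/q$, the dimension is determined by sets of at most $q$ items*. The case $q=2$ describes when half-integral facets arise outside (P1), a question raised in [11].

In Section 2.2 we replace (P2)–(P4) by a necessary and sufficient condition for PC lifting. We also extend the theorem of [11] from covers with $u\ge\rho_1$ to all covers with $u>0$. In Section 2.3 we answer the question of [11] on when GNS lifting defines facets. Section 3 contains the hardness results.

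### 1.3 Related work

Balas and Zemel [2] identified the facet-defining liftings with the vertices of a polyhedron that has exponentially many constraints. Step 1 of our main proof is a form of their criterion. For integer coefficients, Zemel [13] showed how to recognize valid and facet-defining liftings in time $O(nt)$. For fractional coefficients, testing validity is already co-NP-complete [7]. Chen and Zhu [3] proved that recognizing knapsack facets is $\mathsf{D^p}$-complete, and that it is polynomial for a fixed number of distinct coefficients. That number is not bounded for PC cuts.

Fractional liftings also arise in the work of Easton and Hooker [4], who lift a set of variables with a common coefficient, and of Letchford and Souli [10], whose procedure can produce half-integral facets. The closest work is that of Prasad et al. [11]. Besides the theorem above, they refuted a claim of [6] about general symmetric $w$ and proved superadditivity for linear $w$ under (P1). Our staircase functions use a rounding pattern familiar from the dual-feasible functions of Fekete and Schepers [5] and the strengthened Chvátal–Gomory cuts of Letchford and Lodi [9].

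## 2 Lifting functions for arbitrary covers: structure and properties

We first show that superadditivity of $g_w$ is decided by the pairs of points in $S_1$, together with monotonicity. No symmetry or continuity of $w$ is assumed.

**Theorem 2.1.** *The function $g_w$ is superadditive if and only if $w$ is nondecreasing and, for all $x,y\in[0,\rho_1)$,*

$$w(x)+w(y)\ \ge\ \begin{cases}w(x+y-\sigma)&\text{if }\sigma\le x+y<\rho_1,\qquad\text{(W1)}\\ 1&\text{if }\rho_1\le x+y<a_2,\qquad\text{(W2)}\\ 1+w(x+y-a_2)&\text{if }a_2\le x+y.\qquad\text{(W3)}\end{cases}$$

Appendix B contains the proof. We record one consequence for later use and then apply the theorem to three families.

**Lemma 2.2.** *If $g_w$ is superadditive and $w(d)=0$, then $d\le\sigma$.*

*Proof.* Suppose $d>\sigma$ and take $x=y=d$. Conditions (W2) and (W3) force $2d<\rho_1$, and (W1) gives $w(2d-\sigma)=0$. This zero of $w$ is twice as far from $\sigma$ as $d$ is. Repeating the step gives unboundedly large zeros in $[0,\rho_1)$, which is impossible. ∎

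**Proposition 2.3.**

1. (Staircase lifting.) *For an integer $q\ge2$, let*
$$w^{(q)}(x)=\frac1q\Big(\Big\lfloor\frac{(q-1)x}{\rho_1}\Big\rfloor+1\Big).$$
*The resulting function is superadditive if and only if $qu\ge a_2$.*
2. (Half-integral lifting.) *For $0\le\theta<\rho_1/2$, let $\bar w_\theta$ equal $0$ on $[0,\theta]$, $1/2$ on $(\theta,\rho_1-\theta)$, and $1$ on $[\rho_1-\theta,\rho_1)$. The resulting function is superadditive if and only if $(\rho_1-u)/3\le\theta\le\sigma$.*
3. (Linear lifting.) *For $0\le k\le1/\rho_1$, let $w_k(x)=kx+(1-k\rho_1)/2$. The resulting function is superadditive if and only if $u\ge\rho_1$ or $k\ge1/L_1$.*

*Proof.* All three functions are nondecreasing, so we check (W1)–(W3).

(1) Rescale so that $\rho_1=q-1$. Then $qw^{(q)}(x)=\phi(x):=\lfloor x\rfloor+1$, and $qu\ge a_2$ is equivalent to $u\ge1$. We have $\phi(x)+\phi(y)\ge\phi(x+y)$, which gives (W1) and (W2). If $u\ge1$, then $a_2\ge q$ and $\phi(x+y)\ge q+\phi(x+y-a_2)$, which gives (W3). If $u<1$, take $x=y$ slightly below $q-1$. Then $x+y-a_2\in(q-2,q-1)$, and (W3) reads $2(q-1)\ge q+(q-1)$, which is false.

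(2) Write $w=\bar w_\theta$. Lemma 2.2 shows that $\theta\le\sigma$ is necessary, so assume it. If $w(x)=0$ then $x+y-\sigma\le y$, and symmetrically if $w(y)=0$. If neither value is $0$, their sum is at least $1$. So (W1) holds.

When $x+y\ge\rho_1$, either one of $w(x),w(y)$ is $1$ or both are $1/2$, which gives (W2). In the first case (W3) holds because $x+y-a_2\le\min\{x,y\}$. In the second case (W3) requires $x+y-a_2\le\theta$ for all $x,y\in(\theta,\rho_1-\theta)$. This is equivalent to $3\theta\ge2\rho_1-a_2=\rho_1-u$.

(3) We have $w_k(x)+w_k(y)=1+k(x+y-\rho_1)$, which gives (W1) and (W2). Condition (W3) applies to some pair exactly when $a_2<2\rho_1$, that is, $u<\rho_1$. It then reads $ku\ge(1-k\rho_1)/2$, that is, $kL_1\ge1$. ∎

Staircase lifting with $q=2$ is PC lifting, and as $q\to\infty$ it converges to GNS lifting. Every cover with $u>0$ admits it, with least admissible denominator $q=\lceil a_2/u\rceil$. The exception $u=0$ occurs only when all cover weights equal $\lambda$.

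### 2.1 Facet-defining inequalities from arbitrary liftings

Fix a lifting (1), and call $\alpha(Q)$ the *value* of a set $Q\subseteq N$. An *atom* is an inclusion-minimal nonempty subset of $N$ with integer value. An atom is *active* if all of its items are packed in some point of $P$ that satisfies (1) with equality. The span and rank of a family of sets refer to their incidence vectors.

**Theorem 2.4.** *Let $C$ be any minimal cover and let (1) be any lifting of $C$.*

1. *The face defined by (1) has dimension $t-1+r$, where $r$ is the rank of the active atoms. In particular, (1) defines a facet if and only if the active atoms span $\mathbb R^N$.*
2. *Suppose $\alpha_j=g_w(a_j)$ for a superadditive $g_w$. Then an atom $A$ of value $k\ge1$ is active if and only if $a(A)\le\mu_{k+1}-\lambda$.*
3. *Suppose $q\alpha$ is integral for a positive integer $q$. Then every atom has at most $q$ items, and the dimension can be computed in time polynomial in $q$ and the input size. Validity of (1), if not known in advance, can be tested within the same bound.*

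*Proof.* Call $Q\subseteq N$ *tight* if $Q=\{j\in N:x_j=1\}$ for some $x\in P$ that satisfies (1) with equality. Equivalently, $a(Q)\le b$ and $\alpha(Q)=f(a(Q))$. Since (1) is valid, the formula for $f$ shows that

$$Q\text{ is tight}\iff \alpha(Q)\in\mathbb Z\ \text{ and }\ a(Q)\le L_{\alpha(Q)}.\tag{4}$$

An atom is active exactly when it is contained in a tight set.

*Step 1: the dimension is $t-1$ plus the rank of the tight sets.* The face lies in a hyperplane that misses the origin. Its dimension is therefore one less than the linear rank of its points in $P$. These points include the incidence vectors of the sets $C\setminus\{i\}$, $i\in C$, which span $\mathbb R^C$. So their rank is $t$ plus the rank of their projections to $\mathbb R^N$, and these projections are the tight sets.

*Step 2: if a tight set $Q$ is split into parts $A,A'$ of integer value, then at least one part is tight.* Let the values be $k$ and $l$. If neither part is tight, then (4) and (2) give

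$$a(Q)>\mu_{k+1}+\mu_{l+1}-2\lambda\ge\mu_{k+l+1}+\mu_1-2\lambda\ge L_{k+l}.$$

This contradicts the tightness of $Q$.

*Step 3: the tight sets and the active atoms have the same span.* A tight set has integer value, so removing atoms one at a time partitions it into atoms. All of them are active. Conversely, let $A$ be an atom inside a tight set $Q$. By Step 2, either $A$ is tight, or its incidence vector is the difference of those of the tight sets $Q$ and $Q\setminus A$. This proves part 1.

*Step 4: superadditive liftings.* In part 2, the weight bound makes $A$ tight by (4), and hence active. Conversely, suppose that $A$ lies in a tight set $Q$. Put $l=\alpha(Q\setminus A)\in\mathbb Z$ and $z=a(Q\setminus A)$. If $l=0$, then $a(A)\le a(Q)\le L_k$.

Let $l\ge1$. Superadditivity gives $f(z)\ge g_w(z)\ge l$, so $z>L_{l-1}$. Hence either $z>M_l$, or $z\in S_l$ and $w(M_l-z)=0$. By Lemma 2.2, $z\ge M_l-\sigma$ in both cases. Now (3) gives

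$$a(A)=a(Q)-z\le M_{k+l}+u-M_l+\sigma\le M_k+u=L_k .$$

This proves part 2.

*Step 5: bounded denominators.* Given any $q$ items, two of the $q+1$ prefix sums of their coefficients agree modulo $1$. So some nonempty subset of them has integer value, and no atom has more than $q$ items. The algorithm is given in Appendix C. ∎

By (4), every item with $\alpha_j=f(a_j)$ is a tight singleton and so an active atom. We use this below without further comment.

For a half-integral lifting, the atoms are the singletons in $N\setminus J$ and the pairs in $J$. Let $G$ be the graph on $J$ whose edges are the active pairs.

**Corollary 2.5.** *Let (1) be a half-integral lifting of any minimal cover. Let $\iota$ be the number of inactive singletons in $N\setminus J$. Let $\beta$ be the number of bipartite components of $G$, counting isolated vertices. The face defined by (1) has dimension $n-1-\iota-\beta$. It is a facet if and only if $\iota=0$ and every component of $G$ contains an odd cycle.*

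*Proof.* A vector $\gamma\in\mathbb R^J$ is orthogonal to all edges exactly when $\gamma_i=-\gamma_j$ on every edge $ij$. This leaves one degree of freedom on each bipartite component and none on the others. So the edges have rank $|J|-\beta$, and Theorem 2.4 applies. ∎

**Example 2.6.** Take the constraint $20x_1+18x_2+13x_3+10x_4+11x_5+12x_6+27x_7\le38$ and $C=\{1,2,3\}$. Here $u=7$, $\rho_1=11$ and $\sigma=5$, so (P1) fails. By Proposition 2.3 we may lift with $\bar w_2$, which gives

$$x_1+x_2+x_3+\tfrac12(x_4+x_5+x_6)+\tfrac32x_7\le2 .$$

Since $L_1=25$ and $L_2=38$, items $4,5,6$ form a triangle in $G$ and item $7$ is adjacent to item $4$. The cut defines a facet.

### 2.2 Facets from PC and staircase lifting

For PC lifting the criterion can be read directly from the weights, using $O(n^2)$ additions and comparisons.

**Theorem 2.7.** *Let $u\ge\rho_1>0$ and apply PC lifting. Distinct items $i,j\in J$ are adjacent in $G$ if and only if*

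$$a_i+a_j\le\mu_{h_i+h_j}-\lambda .$$

*The cut defines a face of dimension $n-1-\beta$. It defines a facet if and only if $J$ is empty or $G$ is connected and not bipartite.*

*Proof.* The pair $\{i,j\}$ has value $h_i+h_j-1\ge1$, so part 2 of Theorem 2.4 describes the edges. Items outside $J$ have $\alpha_j=f(a_j)$, so $\iota=0$. By Corollary 2.5, it remains to show that at most one component of $G$ contains an odd cycle.

Order $J$ by $h_j$, breaking ties arbitrarily. Along an odd cycle, upward and downward steps cannot alternate throughout. So some vertex of the cycle has both an earlier and a later neighbor. Suppose $j$ and $j'$ are such vertices in different components, with $h_j\le h_{j'}$. Let $i$ be an earlier neighbor of $j$ and let $i'$ be a later neighbor of $j'$. Then $h_i\le h_j\le h_{j'}\le h_{i'}$, and (2) gives

$$(a_i+a_{i'})+(a_j+a_{j'})\le\mu_{h_i+h_j}+\mu_{h_{i'}+h_{j'}}-2\lambda\le(\mu_{h_i+h_{i'}}-\lambda)+(\mu_{h_j+h_{j'}}-\lambda).$$

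Thus $ii'$ or $jj'$ is an edge between the two components, a contradiction. ∎

**Example 2.8.** We use the running cover of [11], $C=\{1,2,3,4\}$, in the constraint

$$16x_1+14x_2+13x_3+9x_4+9x_5+10x_6+15x_7+25x_8+26x_9\le44 .$$

Here $S_1=(8,14]$, $S_2=(22,27]$, $L_1=22$ and $L_2=35$. Each of (P2), (P3) and (P4) fails. However, $J=\{5,6,8,9\}$, items $5,6,8$ form a triangle, and item $9$ is adjacent to item $5$. So PC lifting gives the facet

$$x_1+x_2+x_3+x_4+\tfrac12(x_5+x_6)+x_7+\tfrac32(x_8+x_9)\le3 .$$

*Remark.* The gap between the sufficient and the exact conditions can be exponential. Fix a cover satisfying (P1), and let $N$ consist of $m\ge3$ items with independent uniform weights in $S_1$. (Theorem 2.7 does not use integrality of the weights.) Conditions (P2)–(P4) hold with probability $2^{-m}$, whereas PC lifting defines a facet with probability $\frac12-2^{1-m}$.

To see this, sort the items by decreasing $|a_j-L_1/2|$. The signs of $a_j-L_1/2$ are independent fair coins, and two items are adjacent exactly when the earlier one has a negative sign. So $G$ is connected and not bipartite exactly when the first sign and at least one of the signs in positions $2,\dots,m-1$ are negative.

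For staircase lifting with any admissible $q$, Theorem 2.4 gives the exact criterion. We also state a simple sufficient condition. For $q=2$ it is the theorem of [11] with (P4) deleted.

**Theorem 2.9.** *Let $C$ be a minimal cover with $u>0$ and $\rho_1>0$, and let $q=\lceil a_2/u\rceil$. Suppose at least $q+1$ items of $N$ have weight in $(u,L_1/q]$, and every $j\in N$ with $a_j\in S_h$ satisfies*

$$a_j+w^{(q)}(d_j)\,L_1\le L_h .$$

*Then staircase lifting with denominator $q$ defines a facet.*

*Proof.* The cut is valid by Proposition 2.3. Let $K$ be a set of $q+1$ items with weights in $(u,L_1/q]$. Since $L_1=2u+\rho_1$ and $q\ge2$, each $j\in K$ has $0<a_j-u\le\rho_1/q$. Hence $a_j\in S_1$ and $q-2<(q-1)d_j/\rho_1<q-1$, which gives $\alpha_j=1/q$. By (4), all $q$-element subsets of $K$ are tight. They span $\mathbb R^K$.

Let $j\in N\setminus K$. If $a_j\in S_h$, then $j$ together with $qw^{(q)}(d_j)$ items of $K$ has value $h$ and weight at most $L_h$, so this set is tight. If $a_j$ lies in no $S_h$, then $\{j\}$ is tight. The tight sets therefore span $\mathbb R^N$. ∎

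**Example 2.10.** Take $16x_1+14x_2+13x_3+6(x_4+x_5+x_6+x_7)+12x_8+25x_9\le32$ and $C=\{1,2,3\}$. Then $u=5$, $\rho_1=9$, $L_1=19$ and $q=3$. Theorem 2.9 gives the facet

$$x_1+x_2+x_3+\tfrac13(x_4+x_5+x_6+x_7)+\tfrac23x_8+\tfrac53x_9\le2 .$$

### 2.3 Comparison with GNS lifting

The active atoms of PC lifting are described by inequalities among the weights. Those of GNS lifting require equations.

**Theorem 2.11.** *Let $u>0$ and $\rho_1>0$. GNS lifting defines a facet if and only if $\mathbb R^J$ is spanned by the sets $A\subseteq J$ with*

$$d(A)=\rho_1\qquad\text{and}\qquad\sum_{j\in A}M_{h_j}=M_{h(A)-1}+a_2 .\tag{5}$$

*If moreover $\rho_2<\rho_1$, then GNS lifting can define a facet only if all of its coefficients are half-integral.*

*Proof.* Items outside $J$ have $\alpha_j=f(a_j)$, so only the atoms $A\subseteq J$ need attention. For $j\in J$ we have $0<d_j<\rho_1$. Hence $d(A)=r\rho_1$ for an integer $r$ with $1\le r\le|A|-1$, and $A$ has value $h(A)-r\ge1$. By part 2 of Theorem 2.4, $A$ is active if and only if

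$$\sum_{j\in A}M_{h_j}\le M_{h(A)-r}+u+r\rho_1 .$$

Now merge the terms on the left two at a time using (3). Use the middle expression of (3) in $r$ of the merges and the last expression in the others. This gives

$$\sum_{j\in A}M_{h_j}\ge M_{h(A)-r}+ra_2+(|A|-1-r)\sigma .$$

So an active atom satisfies $(r-1)u+(|A|-1-r)\sigma\le0$. Thus $r=1$ and $(|A|-2)\sigma=0$. The two bounds then coincide, and (5) holds. Conversely, every set satisfying (5) is tight by (4). This proves the first statement.

If $\sigma>0$, all active atoms in $J$ are pairs with $d_i+d_j=\rho_1$. The vector $(d_j-\rho_1/2)_{j\in J}$ is orthogonal to them, so it must vanish if they span $\mathbb R^J$. ∎

For example, suppose that (P1) holds, $t\ge3$ and $a_2>a_3$. Then every facet produced by GNS lifting is also produced by $\bar w_0$, which is the PC function with $w(0)$ changed to $0$.

## 3 Computational hardness

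Unless $\mathsf P=\mathsf{NP}$, the running time in Theorem 2.4 cannot be made polynomial in $\log q$. This remains so for sequence-independent liftings, whose validity is guaranteed.

**Theorem 3.1.** *Given a knapsack constraint and a minimal cover, it is NP-complete to decide whether GNS lifting defines a facet, even under (P1). It is also NP-complete to decide whether staircase lifting with $q=\lceil a_2/u\rceil$ defines a facet.*

*Proof.* Both problems are in NP, since $n$ affinely independent points of $P$ on the face form a certificate. In Appendix D we show that the following problem is NP-hard: given integers $0<c_1,\dots,c_m<B$ with $m\ge2$, do the sets $A$ with $c(A)=B$ span $\mathbb R^m$?

For GNS lifting, take a cover of $m$ items of weight $2B$, capacity $b=(2m-1)B$, and further items of weights $2B-c_j$. Then $u=\rho_1=B$, $h_j=1$ and $d_j=c_j$. The second equation in (5) always holds, because $M_h=2Bh$ for $h\le m-1$. By Theorem 2.11, the cut defines a facet exactly when the sets with $c(A)=B$ span.

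For staircase lifting, take a cover of two items of weight $mB$, capacity $b=mB+m$, and further items of weights $mc_j+1$. Then $u=m$, $\rho_1=m(B-1)$ and $q=B$. Since $(q-1)d_j/\rho_1=B-c_j-1/m$, the coefficients are $c_j/B$. A nonempty set $A$ is tight exactly when $c(A)=B$ and $mB+|A|\le b$, and the last inequality always holds. ∎

We now prove the conjecture of [11]. The same reduction covers the exact condition of Theorem 2.7.

**Theorem 3.2.** *Given a knapsack constraint, each of the following questions is NP-complete.*

1. *Is there a minimal cover satisfying (P1)–(P4)?*
2. *Is there a minimal cover satisfying (P1) whose PC lifting defines a facet and has a fractional coefficient?*

*Proof.* The cover is a certificate, by Theorem 2.7 in the second case. For hardness we reduce from Subset Sum [8], with positive integers $s_1,\dots,s_k$ and a positive target $T$. After doubling, we may assume that all $s_i\ge2$. Let $W=2(T+\sum_is_i)+2$. The knapsack has capacity $b=2W+T-2$, *small* items of weights $s_1,\dots,s_k$, and five *large* items of weights $W,W,W-1,W-1,W-1$.

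Suppose some small items sum to $T$. Together with the two items of weight $W$, they form a minimal cover with $\lambda=\rho_1=2$ and $u=W-2$. The other large items lie at the midpoint of $S_1$, and the other small items have $h_j=0$. So (P1)–(P4) hold. By Theorem 2.9, any cover as in question 1 is also a cover as in question 2.

Conversely, let $C$ be a cover as in question 2. It has at least two large items, since one large item fits together with all small ones. By (P1),

$$2u\ge a_2\ge W-1>2\Big(T+\sum_is_i\Big).$$

Any three large items form a cover. If $C$ contained three, it would consist of them, and then $u=b-a_2-a_3\le T$. So $C$ has exactly two large items. The displayed inequality also shows that no small item is in $J$.

By Theorem 2.7, the three remaining large items form a triangle in $G$. They have $h_j=1$, because $L_1=a_2+u\ge W$. Hence any two of them weigh at most $a_1+a_2-\lambda$. If one of them had weight $W$, some pair would weigh at least $2W-1\ge a_1+a_2$. Therefore $a_1=a_2=W$, and $2(W-1)\le2W-\lambda$ gives $\lambda\le2$. Also $W-1\in S_1$ gives $W-1>W-\lambda$. Thus $\lambda=2$, and the small items of $C$ sum to $T$. ∎

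## 4 Conclusions and future research

We determined the dimension of the face defined by any lifting of a minimal cover. This gave exact facet conditions for PC, staircase and GNS lifting, and a test that is polynomial in the common denominator of the coefficients. We also characterized the superadditive functions $g_w$.

Several questions remain. We have not tested staircase lifting in a solver, and it would be useful to compare it with GNS lifting on covers that violate (P1). Corollary 2.5 recognizes all half-integral facets lifted from a given cover, but it does not select one that cuts off a given point. Finally, Step 2 of our main proof uses little beyond concavity, so it may extend to other families of lifted inequalities.

## A Two corrections concerning linear lifting functions

Theorem 2.1 corrects two statements in Section 2 of [11]. Neither affects the facet theorem of that paper.

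First, [11] remarks that for $u<\rho_1$ the function $g_{w_k}$ is superadditive only if $k=1/\rho_1$. By Proposition 2.3, the correct range is $1/(\rho_1+2u)\le k\le1/\rho_1$.

Second, Theorem 2.1 of [11] states that under (P1) each $g_{w_k}$ is undominated among superadditive functions below $f$. For $k<1/\rho_1$ this fails at the right endpoints of the intervals $S_h$, because $w_k(0)>0$. Indeed, changing $w(0)$ to $0$ always preserves the conditions of Theorem 2.1. With $x=0$, condition (W1) follows from monotonicity and (W2) and (W3) do not apply, and no right-hand side increases. For the cover of Example 2.8, this change raises the PC coefficient of an item of weight $14$ from $1/2$ to $1$. Theorem 2.7 and its proof hold unchanged for the corrected function $\bar w_0$, with $J$ its set of fractional items.

## B Proof of Theorem 2.1

Write $g=g_w$.

*Necessity.* A nonnegative superadditive function is nondecreasing. Since $g(a_2-x)=1-w(x)$ for $x\in[0,\rho_1)$, the function $w$ is nondecreasing too. Apply superadditivity to the points $a_2-x$ and $a_2-y$ of $S_1$, whose sum is $z=2a_2-x-y$.

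- If $\sigma\le x+y<\rho_1$, then $\rho_2>0$, so $M_2=2a_2-\sigma$. Hence $z=M_2-(x+y-\sigma)\in S_2$, and we obtain (W1).
- If $\rho_1\le x+y<a_2$, then $M_1<z\le L_1$. Hence $g(z)=1$, and we obtain (W2).
- If $x+y\ge a_2$, then $z=M_1-(x+y-a_2)\in S_1$, and we obtain (W3).

In each case $z\le b$, so superadditivity does apply.

*Sufficiency.* Since $w$ is nondecreasing, so is $g$. If $k\ge1$ and $L_{k-1}<z\le b$, then $g(z)\ge k$ unless $z\in S_k$. For such $k$ and $z$, and for $d\in[0,\rho_1)$, it follows that

$$z>M_k\ \Rightarrow\ g(z)\ge k,\qquad\qquad z\ge M_k-d\ \Rightarrow\ g(z)\ge k-w(d).\tag{6}$$

Let $z=z_1+z_2\le b$, and put $i=f(z_1)$, $j=f(z_2)$ and $H=i+j$. If $i=0$ or $j=0$, then one of $g(z_1),g(z_2)$ is zero and monotonicity suffices. Assume $i,j\ge1$. We use freely that $M$ is subadditive, which follows from (3) and $M_0=0$.

*Case 1: $z_1\notin S_i$ or $z_2\notin S_j$.* By symmetry, let $z_2\notin S_j$. Then $z_2>M_j$ and $g(z_2)=j$. Also $z>L_{i-1}+M_j\ge L_{H-1}$, so (6) applies with $k=H$. If $z_1>M_i$, then $z>M_H$ and $g(z)\ge H$. If $z_1=M_i-x\in S_i$, then $z>M_H-x$ and $g(z)\ge H-w(x)$. In both cases $g(z)\ge g(z_1)+g(z_2)$.

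*Case 2: $z_1=M_i-x\in S_i$ and $z_2=M_j-y\in S_j$.* We must show that $g(z)\ge H-w(x)-w(y)$. We have $z>L_{i-1}+L_{j-1}\ge L_{H-2}$, so (6) applies with $k=H-1$. By (3),

$$z\ \ge\ M_{H-1}-(x+y-a_2)\ \ge\ M_H-(x+y-\sigma).\tag{7}$$

- If $x+y\ge a_2$, then $g(z)\ge H-1-w(x+y-a_2)$, and (W3) finishes the case.
- If $\rho_1\le x+y<a_2$, then $z>M_{H-1}$. So $g(z)\ge H-1$, and (W2) finishes the case.
- If $x+y<\rho_1$, then $z>M_{H-1}+u=L_{H-1}$, so (6) also applies with $k=H$. When $x+y<\sigma$, (7) gives $z>M_H$ and $g(z)\ge H$. Otherwise it gives $g(z)\ge H-w(x+y-\sigma)$, and (W1) finishes the case. ∎

## C The algorithm in Theorem 2.4

We use the standard dynamic program over coefficient values, as in [13], and extract from it a small family that spans the tight sets.

If some $\alpha_j>t-1$, then the $j$th unit vector violates (1). Otherwise, build an acyclic digraph with nodes $(j,v)$ for integers $t\le j\le n$ and $0\le v\le qtn$. From $(j-1,v)$ there is an arc of length $0$ to $(j,v)$, and an arc of length $a_j$ to $(j,v+q\alpha_j)$ if that node exists. Paths from the source $(t,0)$ to $(n,v)$ correspond to the sets $Q\subseteq N$ of value $v/q$, and the length of such a path is $a(Q)$. Since $f$ is nondecreasing, validity can be tested by examining one shortest path for each $v$.

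Now assume that (1) is valid. Add a sink, with an arc of length $-L_k$ from $(n,qk)$ for each integer $0\le k\le tn$. Delete the nodes that lie on no source–sink path. By (4), the tight sets correspond to the source–sink paths of length at most $0$, which we also call tight.

For each node $p$, fix a shortest path $U_p$ from the source to $p$ and a shortest path $V_p$ from $p$ to the sink. Identify paths with their arc incidence vectors. For each node $p$ and each arc $e=(p,p')$, define

$$R_p=U_p+V_p,\qquad R_e=U_p+e+V_{p'} .$$

These are shortest source–sink paths through $p$ and through $e$, respectively. For any source–sink path $R$, telescoping gives

$$R=\sum_{e\text{ an arc of }R}R_e\ -\sum_{p\text{ an interior node of }R}R_p .$$

No path on the right is longer than $R$. So if $R$ is tight, all of them are tight. The map from arc incidence vectors to item incidence vectors is linear. Hence the tight paths among the $R_p$ and $R_e$ give $O(qn^3)$ tight sets that span all tight sets. Gaussian elimination finds their rank, and Step 1 of the proof of Theorem 2.4 gives the dimension. ∎

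## D Proof of the claim in Theorem 3.1

We reduce from Subset Sum, with positive integers $s_1,\dots,s_k$ and a positive target $T$. Let $R=1+\max\{T,s_1,\dots,s_k\}$ and $B=6R$.

Let $V$ be the smallest set that contains $s_1,\dots,s_k,R$ and is closed under halving even numbers and subtracting $1$ from odd numbers. It has polynomial size and contains $0$ and $1$. Every $v\ge2$ in $V$ is a sum of two smaller members of $V$, possibly equal.

The list $c$ consists of

- the numbers $s_1,\dots,s_k$;
- four copies of $2R+v$ for each $v\in V\cup(-V)$;
- one special entry $B-T$.

All entries lie strictly between $0$ and $B$. Call a set of entries with sum $B$ a *solution*. Entries of the second kind are at least $R>T$. So some solution contains the special entry if and only if the Subset Sum instance is feasible. It therefore suffices to show that the solutions avoiding the special entry span all the other coordinates.

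Let $\gamma$ be a vector on those coordinates that is orthogonal to all such solutions. The solution $\{2R+v,\,2R-v,\,2R\}$ uses at most three copies of any number, and any copies may be chosen. Hence $\gamma$ has a common value $\gamma_v$ on the four copies of $2R+v$. The same solutions give $\gamma_0=0$ and $\gamma_{-v}=-\gamma_v$.

If $v=v'+v''$ in $V$, the solution $\{2R+v',\,2R+v'',\,2R-v\}$ gives $\gamma_v=\gamma_{v'}+\gamma_{v''}$. By induction, $\gamma_v=v\gamma_1$ for all $v\in V$. The solution $\{3R,3R\}$ gives $\gamma_R=0$, so every $\gamma_v$ is zero. Finally, the solution $\{s_i,\,2R-s_i,\,2R,\,2R\}$ shows that $\gamma$ vanishes on the entry $s_i$. Thus $\gamma=0$. ∎
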